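# Overlap-Optimal Deconfounding: Representations, Weights and Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a treatment effect by reweighting is unstable when treated and control units overlap weakly. A *deconfounding score* is a representation of the covariates that can be adjusted for without changing the estimand. Which deconfounding score has the best overlap? The answer is known for a family of linear scores of Gaussian covariates, where it is the prognostic score. We solve the problem over all representations and without a parametric model. We give an exact formula for the optimal overlap and show that, outside a degenerate case, the optimal weight is a monotone Lipschitz function of the predicted outcome. Bounded outcomes therefore yield bounded weights, even if the raw weights have infinite variance. For a Gaussian shift of $\Delta$ standard deviations in the outcome model, the best linear score has overlap divergence $e^{\Delta^2}$. The optimum is $e^{(1+o(1))\Delta^2/2}$ once the shift has a fixed nonzero component in any orthogonal direction.

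**Keywords:** Deconfounding Scores · Overlap · Importance Weights · Representations

## 1 Introduction

To estimate the effect of a treatment on the treated, one needs their mean outcome had they gone untreated. This is an adaptation problem. Controls form a labelled source domain $p_S$, treated units form an unlabelled target domain $p_T$, and unconfoundedness amounts to covariate shift. The classical solution weights controls by $w(x)=p_T(x)/p_S(x)$ [12]. In high dimension, it is implausible that these weights stay bounded [4].

Computing the weights on a representation $Z=\varphi(X)$ makes them less variable, but may bring confounding back. D'Amour and Franks [5] call $Z$ a *deconfounding score* when the resulting bias is zero. Clivio et al. [2] then pose the problem

$$\text{minimize }\ \mathbb E_S\Big[\Big(\frac{p_T(Z)}{p_S(Z)}\Big)^2\Big]\ \text{ over deconfounding scores } Z. \tag{1}$$

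They study a family of linear scores in generalized linear models with Gaussian covariates, and prove that the prognostic score [8] is optimal within it. To our knowledge, the unrestricted problem is unsolved even in the Gaussian case. What is its value? Does the prognostic score remain optimal?

Weights on a representation also arise in domain adaptation. Bouvier et al. [1] treat the weight as a free function of the representation and test it with two separate families of critics, one for *invariance* and one for *transferability*. We take the representation to be *the weight itself*. The constraints of (1) are then linear, and their dual variables have the form of these critics. We obtain four results.

1. We bound the overlap of every deconfounding score from below, and show that the bound is attained. For a scalar outcome and $p_T\ll p_S$, one degenerate case remains, which we solve directly.
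2. We describe the optimal score. It is one-dimensional, and its weight has tails no heavier than those of the outcome model.
3. Under mild conditions, the prognostic score is optimal **if and only if** its weight is the positive part of an affine function.
4. We determine the asymptotics of the optimum for Gaussian shifts. It is about the square root of the best value among linear scores.

## 2 Preliminaries

Let $p_S\ne p_T$ be distributions on a standard Borel space $\mathcal X$. The outcome model $m(x)=\mathbb E[Y|X=x]\in\mathbb R^k$ is common to both domains, and the estimand is $\tau:=\mathbb E_T[m]$. Problem (1) is the case $k=1$. Taking $k>1$ asks for one score that is valid for every outcome model in the span of $k$ given features.

A *representation* is a variable $Z=\varphi(X,U)$ in a standard Borel space, where $U$ is uniform and independent of $X$ in both domains. It is *deterministic* if it ignores $U$. Proposition 3 shows that randomization does not change the value of the problem for atomless covariates.

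We call $Z$ *admissible* if its target law has a square-integrable density with respect to its source law. The *weight* $W$ is this density evaluated at $Z$. The *overlap divergence* and the *adjusted mean* are

$$\mathcal O(Z):=\mathbb E_S[W^2],\qquad \tau(Z):=\mathbb E_T\big[\mathbb E_S[m|Z]\big]=\mathbb E_S[Wm].$$

We set $\mathcal O(Z)=\infty$ if $Z$ is not admissible. A *deconfounding score* is an admissible $Z$ with $\tau(Z)=\tau$, and $\mathcal O^\star$ is the infimum of $\mathcal O$ over such scores. The *prognostic score* $Z=m$ is deconfounding whenever it is admissible.

We use two operations throughout.

- *Reduction.* Replacing $Z$ by $W$ changes neither $W$, nor $\mathcal O$, nor $\tau(\cdot)$.
- *Mixing.* Choosing among representations by an independent coin, and recording its result, averages both $\mathcal O$ and $\tau(\cdot)$.

A first lower bound is the dual of the balancing weights problem [13].

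**Bound 1 (Balancing weights).** *For all $\beta_0\in\mathbb R$ and $\beta\in\mathbb R^k$,*
$$\mathcal O^\star\ge 2(\beta_0+\beta\cdot\tau)-\mathbb E_S\big[(\beta_0+\beta\cdot m)_+^2\big].$$

Indeed, $W^2\ge 2Wh-h_+^2$ for every $W\ge 0$ and $h\in\mathbb R$. This bound ignores the fact that $W$ must be the density ratio of a representation, and it is not tight in general.

## 3 Theory

We first strengthen Bound 1 with an invariance critic (3.1). We then show that the new bound is tight (3.2) and treat the degenerate case (3.3).

### 3.1 A bound with two critics

**Assumptions.** Let $s$ and $t$ be the densities of $p_S$ and $p_T$ with respect to $\mu:=(p_S+p_T)/2$. Put $N:=\{s=0\}$, and $w:=t/s$ outside $N$. A function $g$ is *comonotone with $w$* if $(w-w')(g-g')\ge0$ for any two points in the support of the source law of $(w,g)$.

- (A1) $m\in L^2(p_S)\cap L^1(p_T)$.
- (A2) For every nonzero $\kappa\in\mathbb R^k$:
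  - if $p_T\ll p_S$, then $\kappa\cdot m$ is not comonotone with $w$;
  - otherwise, $\mathbb E_T[\kappa\cdot m\,|\,N]<\operatorname{ess\,sup}_{p_S}\kappa\cdot m$.

We assume (A1) throughout, and (A2) where stated. No moment condition is placed on $w$, and the two supports may be disjoint.

**Critics as multipliers.** The weighted invariance and transferability errors of [1] are the suprema over critics $f$ and $\mathbf f$ of

$$\mathbb E_T[f(Z)]-\mathbb E_S[Wf(Z)]\qquad\text{and}\qquad \mathbb E_T[Y\cdot\mathbf f(Z)]-\mathbb E_S[WY\cdot \mathbf f(Z)].$$

The first expression vanishes for all $f$ exactly when $W$ is the weight of $Z$. The second then vanishes for all *constant* critics $\mathbf f\equiv\kappa$ exactly when $Z$ is deconfounding. We add both expressions to $\mathcal O$, set $Z=W=u$, and minimize over $u$ separately at each $x$.

Let $J$ be the set of $u>0$ with $\mu(t>us)>0$ and $\mu(t<us)>0$. It is an open interval containing 1.

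**Bound 2.** *For every $\kappa\in\mathbb R^k$ and every $f:J\cap\mathbb Q\to\mathbb R$,*
$$\mathcal O^\star\ \ge\ D(\kappa,f):=\kappa\cdot\tau+\int\inf_{u\in J\cap\mathbb Q}\Big\{(u^2-u\,\kappa\cdot m)\,s+f(u)\,(t-us)\Big\}\,d\mu .$$

See Appendix A.1. Rational values of $u$ are used only for measurability. Constant functions $f$ already give Bound 1.

### 3.2 Tightness of the bound

**Theorem 1.** *Under (A2), $\mathcal O^\star$ is finite, some real-valued deconfounding score attains it, and*
$$\mathcal O^\star=\max_{\kappa,f}D(\kappa,f).$$

See Appendix A.2. Even finiteness can fail for the prognostic score. For $p_S=\mathcal N(0,1)$, $p_T=\mathcal N(1,2)$ and $m(x)=x$, we have $\mathcal O(m)=\infty$. Here $w$ is not monotone, so (A2) holds and $\mathcal O^\star<\infty$.

### 3.3 The comonotone case

When $p_T\ll p_S$, the bias is $\tau-\tau(Z)=\mathbb E_S[\operatorname{Cov}_S(w,m|Z)]$, as in [2,5]. Under (A2), the covariances of different cells can cancel. Under comonotonicity they all have the same sign.

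**Proposition 1.** *Let $p_T\ll p_S$, and let $\kappa\cdot m$ be comonotone with $w$ for some $\kappa\neq0$.*

1. *If $k=1$, then $\mathcal O^\star=\mathcal O(m)$.*
2. *For any $k$, if $\kappa\cdot m$ has an atomless source law, every deconfounding score has $W=w$.*

See Appendix A.3. Theorem 1 and Proposition 1 together solve (1) for every pair $p_T\ll p_S$.

## 4 The role of predicted outcomes

Bouvier et al. [1] analyse weights that are required to depend only on a prediction. We show that optimal weights have this form without being required to (4.1), and then apply this to the prognostic score (4.2).

### 4.1 The shape of optimal weights

**Theorem 2.** *Under (A2), there is $\kappa\in\mathbb R^k$ with the following properties. Let $Z$ be any optimal score, $g:=\kappa\cdot m$ and $G:=\mathbb E_S[g|Z]$.*

1. *$W=\omega(G)$ for a nondecreasing 1-Lipschitz function $\omega$. Consequently,*
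$$\|W-1\|_{L^q(p_S)}\le2\,\|g-\mathbb E_Sg\|_{L^q(p_S)}\qquad(1\le q\le\infty).$$
2. *Almost surely under $p_S$, with $y$ ranging over the support of $G$,*
$$G\in\arg\max_y\ \big(w-\omega(y)\big)\big(w-\omega(y)-g+y\big).$$
3. *If $p_T\ll p_S$ and the source law of $(w,g)$ has a Lebesgue density, all optimal scores have the same weight $W$. This weight is a function of $(w,g)$, and is itself a deterministic optimal score.*

See Appendix A.4. Although (1) controls only a second moment, its solution has bounded weights when $m$ is bounded, and sub-Gaussian weights when $m$ is sub-Gaussian.

### 4.2 When is the prognostic score optimal?

Let $k=1$, and suppose that the target law of $m$ has a density $r$ with respect to its source law. We call $m$ *nowhere balancing* if there is no Borel set $B$ such that $p_T(m\in B)>0$ and $t=r(m)s$ almost everywhere on $\{m\in B\}$. In words, the domains still differ after conditioning on $m$.

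**Proposition 2.** *Assume (A2). Suppose that $m$ is nowhere balancing and that its source law is equivalent to Lebesgue measure on an interval. Then $\mathcal O(m)=\mathcal O^\star$ if and only if $r(m)=(\beta_0+\beta m)_+$ almost surely for some $\beta_0,\beta$.*

See Appendix A.5. Under these hypotheses, the prognostic score is optimal only when it already attains Bound 1.

## 5 Towards computable scores

Finitely many strata suffice to approach the optimum with exactly zero bias.

**Proposition 3.** *Under (A2), for every $\varepsilon>0$ there is a finite-valued deconfounding score with $\mathcal O\le\mathcal O^\star+\varepsilon$. It can be chosen deterministic if $p_S$ and $p_T$ are atomless.*

On a finite space, (1) is a convex program with $O(n^2)$ variables, whether or not (A2) holds.

**Proposition 4.** *Let $\mathcal X=\{1,\dots,n\}$ with all $p_S(i)>0$. Then*
$$\mathcal O^\star=\mathbb E_S[w^2]-\max\sum_{i<j}h_{ij}(w_i-w_j)^2,$$
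*where the maximum is over $h_{ij},x_{ij}\ge0$ satisfying, with $0/0:=0$,*
$$\sum_{i<j}h_{ij}(w_i-w_j)(m_i-m_j)=0,\qquad h_{ij}\le\frac{x_{ij}x_{ji}}{x_{ij}+x_{ji}},\qquad \sum_{j\ne i}x_{ij}\le p_S(i).$$

Both propositions are proved in Appendix A.6.

## 6 The Gaussian benchmark

### 6.1 Setup

Let $p_S=\mathcal N(0,I)$, $p_T=\mathcal N(\delta,I)$ and $m(x)=\alpha\cdot x$ with $\|\alpha\|=1$. Put $\Delta:=\alpha\cdot\delta>0$ and $b:=\|\delta-\Delta\alpha\|$. Thus $b$ measures the shift in directions that do not affect the outcome.

A linear representation is equivalent to an orthogonal projection $\Pi$. It has $\tau(Z)=\alpha\cdot\Pi\delta$ and $\mathcal O(Z)=e^{\|\Pi\delta\|^2}$. Deconfounding forces $\|\Pi\delta\|\ge\Delta$. The best linear score is therefore the prognostic score, with $\mathcal O(m)=e^{\Delta^2}$, in agreement with [2].

### 6.2 Results

**Theorem 3.**

1. *If $b=0$, then $\mathcal O^\star=e^{\Delta^2}$. If $b>0$, then $\mathcal O^\star<e^{\Delta^2}$.*
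2. *If $b>0$ is fixed and $\Delta\to\infty$, then $\log\mathcal O^\star=\Delta^2/2+O(\Delta\sqrt{\log\Delta})$. A deconfounding score of the form $\min(v\cdot X,K)$ achieves this rate.*
3. *If $b/\Delta>0$ is fixed and $\Delta\to\infty$, then*
$$\mathcal O^\star\sim\frac{2\sqrt{2\pi}}{e^2}\,\Delta\,e^{\Delta^2/2}.$$

See Appendix A.7.

*Should outcome-irrelevant covariates be discarded?* They multiply $\mathcal O(X)$ by $e^{b^2}$, yet they lower $\mathcal O^\star$. Tilting the score towards them creates an upward bias, and clipping its tail creates a downward bias. The two biases cancel, while the clipping removes the extreme weights.

## 7 Related work

Deconfounding scores were introduced in [5] and include propensity scores [12] and prognostic scores [8]. The bias of weights computed on a representation is also studied in [3]. The closest work is [2], which formulates (1). Its optimality result concerns a family of linear scores, so our findings do not contradict it. They show that it does not extend to nonlinear scores.

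A similar formulation with two critics appears in [1], which uses it to bound a target risk. Our proofs draw on information design. Once $\kappa$ is fixed, and provided $p_T\ll p_S$ with $w\in L^2$, our Lagrangian maximizes the expected product of the conditional means of $w$ and $\kappa\cdot m-w$. This is the disclosure problem of Rayo and Segal [11], who found monotone supports and pairwise pooling on finite spaces. Kramkov and Xu [10] established monotone supports, duality and uniqueness for laws with finite second moments. The arguments for Theorem 2 and Proposition 4 adapt their ideas. Dual problems of the form of Bound 2 appear in [9], and [7] gives a criterion for linear disclosure that resembles Proposition 2.

The contributions here are the reduction of (1) to this setting, the dichotomy that provides the multiplier, the treatment of heavy-tailed and singular targets, the consequences for overlap, and the Gaussian asymptotics.

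## 8 Conclusion

We have determined the best overlap that a representation can achieve without bias, and the form of the score that achieves it. In the Gaussian model, one clipped linear unit halves the exponent attained by the prognostic score.

Like problem (1), our results concern population quantities. They give no guarantee for scores estimated from data, and $\mathcal O$ is only one factor in the variance of an estimator. Beyond problem (1), for singular targets or $k>1$, we do not cover every case in which (A2) fails.

## References

1. Bouvier, V., Very, P., Chastagnol, C., Tami, M., Hudelot, C.: Robust domain adaptation: representations, weights and inductive bias. arXiv:2006.13629 (2020)
2. Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C., Feller, A.: Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811 (2026)
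3. Clivio, O., Feller, A., Holmes, C.: Towards representation learning for weighting problems in design-based causal inference. UAI (2024)
4. D'Amour, A., Ding, P., Feller, A., Lei, L., Sekhon, J.: Overlap in observational studies with high-dimensional covariates. J. Econometrics (2021)
5. D'Amour, A., Franks, A.: Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762 (2021)
6. Dvoretzky, A., Wald, A., Wolfowitz, J.: Relations among certain ranges of vector measures. Pacific J. Math. (1951)
7. Dworczak, P., Kolotilin, A.: The persuasion duality. Theoretical Economics (2024)
8. Hansen, B.B.: The prognostic analogue of the propensity score. Biometrika (2008)
9. Kolotilin, A., Corrao, R., Wolitzky, A.: Persuasion and matching: optimal productive transport. J. Political Economy (2025)
10. Kramkov, D., Xu, Y.: An optimal transport problem with backward martingale constraints motivated by insider trading. Ann. Appl. Probab. (2022)
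11. Rayo, L., Segal, I.: Optimal information disclosure. J. Political Economy (2010)
12. Rosenbaum, P.R., Rubin, D.B.: The central role of the propensity score in observational studies for causal effects. Biometrika (1983)
13. Zubizarreta, J.R.: Stable weights that balance covariates for estimation with incomplete outcome data. JASA (2015)

## A Proofs

An expectation without a subscript is taken with $X\sim\mu$. Note that $s+t=2$. Given $\kappa$, write

$$g=\kappa\cdot m,\qquad G=\mathbb E_S[g|Z],\qquad \xi=(s,t,sg).$$

Define, for $a>0$ in the case of $F$,

$$F(a,c,d):=\frac{c^2-cd}{a},\qquad L_{u,y}(a,c,d):=au^2-ud+(2u-y)(c-ua).$$

With $u'=c/a$ and $y'=d/a$, expansion gives

$$F(a,c,d)-L_{u,y}(a,c,d)=a\,(u'-u)\big((u'-u)-(y'-y)\big). \tag{2}$$

In particular, $L_{u,y}$ is the differential of $F$ at $(1,u,y)$. For admissible $Z$, we have $\mathbb E[s|Z]>0$ and $\mathbb E[\xi|Z]=\mathbb E[s|Z]\,(1,W,G)$ almost surely. Hence

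$$\mathcal O(Z)-\kappa\cdot\tau(Z)=\mathbb E\,F\big(\mathbb E[\xi|Z]\big). \tag{3}$$

### A.1 Proof of Bound 2

Let $v$ be the integrand in $D(\kappa,f)$. It is bounded above by the integrable term $u=1$, so we may assume $v\in L^1(\mu)$. Let $Z$ be a deconfounding score and put $(a,c,d,e):=\mathbb E[(\xi,v)|Z]$. Almost surely,

$$e\le au^2-ud+f(u)(c-ua)\qquad\text{for all }u\in J\cap\mathbb Q.$$

These linear inequalities also hold for $\mathbb E[(\xi,v)]$, and hence for

$$(a_\varepsilon,c_\varepsilon,d_\varepsilon,e_\varepsilon):=(a,c,d,e)+\varepsilon\,(1,1,\mathbb E_Sg,\mathbb Ev),\qquad\varepsilon>0.$$

The ratio $c/a$ lies in the closure of $J$, so $c_\varepsilon/a_\varepsilon\in J$. As a function of $\varepsilon$, this ratio is continuous, and is either identically 1 or strictly monotone. It is therefore rational along a sequence $\varepsilon\downarrow0$.

Taking $u=c_\varepsilon/a_\varepsilon$ gives $e_\varepsilon\le F(a_\varepsilon,c_\varepsilon,d_\varepsilon)$, and in the limit $e\le F(a,c,d)$. By (3), $\mathbb Ev\le\mathcal O(Z)-\kappa\cdot\tau$. $\square$

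### A.2 Proof of Theorem 1

We begin by showing that the bias can be moved in any direction.

**Lemma 1.** *Under (A2), $\tau$ is an interior point of $\{\tau(Z): Z\text{ admissible and finite-valued}\}$.*

*Proof.* The set is convex by mixing. By separation, it suffices to find for each $\kappa\ne0$ such a $Z$ with $\mathbb E_T[G-g]>0$. We first allow countably many cells.

Suppose $p_T\ll p_S$. Choose two support points of $(w,g)$ with $(w-w')(g-g')<0$. Let $B,B'$ be the preimages of small discs around them. Send $x$ to a special cell with probability proportional to $\mathbf 1_B/p_S(B)+\mathbf 1_{B'}/p_S(B')$. For small discs, $w$ and $g$ have negative source covariance in this cell. Its contribution to $\mathbb E_T[G-g]$ is then

$$\gamma:=-p_S(\text{cell})\operatorname{Cov}_S(w,g\,|\,\text{cell})>0.$$

Send everything else to the cell $\lfloor g/\eta\rfloor$, in which $|G-g|\le\eta$. The total is at least $\gamma-\eta$, which is positive for small $\eta$.

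Suppose instead $p_T(N)>0$, and put $g_N:=\mathbb E_T[g|N]$. Choose $\gamma>0$ with $p_S(g>g_N+2\gamma)>0$, and take $\eta<\gamma$. Send $x\notin N$ to the cell $\lfloor g/\eta\rfloor$. Send $N$ to a cell of positive source mass with $G\ge g_N+\gamma$. The total is at least $p_T(N)\gamma-\eta$, again positive for small $\eta$.

In both cases, cells without source mass have no target mass and can be ignored. The series $\mathbb E_TG$ over the remaining cells converges absolutely by (A1). Merge all cells beyond the $n$-th into the first. As $n\to\infty$, the source mass, target mass and source integral of $g$ in this cell tend to their original values. The strict inequality therefore holds for large $n$. $\square$

**Existence.** By Lemma 1, $\mathcal O^\star<\infty$. Let $W_n$ be the weights of a minimizing sequence $Z_n$. Since $\mathbb EW_n=(1+\mathcal O(Z_n))/2$, the laws of $(s,t,m,W_n)$ are tight. Let $(s,t,m,W)$ be a subsequential limit in distribution.

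For continuous compactly supported $f$, the identity $\mathbb E[(t-sW_n)f(W_n)]=0$ passes to the limit. Lower semicontinuity gives $\mathbb E[sW^2]\le\mathcal O^\star$. For every event $A$,

$$\mathbb E[sW_n\|m\|\mathbf 1_A]\le \mathcal O(Z_n)^{1/2}\,\mathbb E[s\|m\|^2\mathbf 1_A]^{1/2}.$$

Thus $sW_nm$ is uniformly integrable, and $\mathbb E[sWm]=\tau$. Draw $Z$ from the conditional law of $W$ given $(s,t,m)(X)$. Then $Z$ is its own weight and is an optimal deconfounding score.

**The multiplier.** The function $\tau'\mapsto\inf\{\mathcal O(Z):\tau(Z)=\tau'\}$ is convex by mixing, and finite near $\tau$ by Lemma 1. Fix a subgradient $\kappa$ at $\tau$. Every optimal score then minimizes (3) over all admissible representations.

Fix an optimal score $Z$ and put $\ell:=L_{W,G}(\xi)$. This variable is integrable, because $W,G,g\in L^2(p_S)$, $\mathbb E_TW=\mathcal O^\star$ and $\mathbb E_T|G|=\mathbb E_S[W|G|]$. By (2) and (3), $\mathbb E\ell=\mathcal O^\star-\kappa\cdot\tau$.

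**Lemma 2.** *For every bounded $\rho=\rho(X,Z)\ge0$ with $\mathbb E[\rho s]>0$, we have $\mathbb E[\rho\ell]\le F(\mathbb E[\rho\xi])$.*

*Proof.* By homogeneity, assume $\rho\le1$. For $\varepsilon\le1/2$, let $Z_\varepsilon$ equal a new symbol with probability $\varepsilon\rho$, and equal $Z$ otherwise. On the old cells, its weight and prediction satisfy

$$|W_\varepsilon-W|\le2\varepsilon W,\qquad |G_\varepsilon-G|\le2\varepsilon\,\mathbb E_S\big[|g-G|\,\big|\,Z\big].$$

So $Z_\varepsilon$ is admissible. Applying (2) on the old cells, its value in (3) is

$$\varepsilon F(\mathbb E[\rho\xi])+\mathbb E[(1-\varepsilon\rho)\ell]+R_\varepsilon,\qquad |R_\varepsilon|\le4\varepsilon^2\,\mathbb E_S\big[W^2+W|g-G|\big].$$

By optimality this is at least $\mathbb E\ell$. Subtract $\mathbb E\ell$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. $\square$

**The critic.** Fix $u\in J\cap\mathbb Q$. For bounded $\rho\ge0$, define

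$$P(\rho):=\mathbb E[\rho(t-us)],\qquad Q(\rho):=\mathbb E[\rho(su^2-usg-\ell)].$$

If $P(\rho)=0$, then $Q(\rho)\ge0$. Indeed, either $\rho=0$ almost surely, or $\mathbb E[\rho s]>0$ and Lemma 2 applies.

Since $u\in J$, the functional $P$ takes both signs. Suppose $P(\rho_+)>0>P(\rho_-)$. Applying the preceding observation to $\rho_+/P(\rho_+)+\rho_-/|P(\rho_-)|$ gives

$$-\frac{Q(\rho_+)}{P(\rho_+)}\le\frac{Q(\rho_-)}{|P(\rho_-)|}.$$

Choose a real number $f(u)$ between the supremum of the left side and the infimum of the right side. Then $Q(\rho)+f(u)P(\rho)\ge0$ for all $\rho$, so almost surely

$$\ell\le (u^2-ug)s+f(u)(t-us).$$

Taking the countable infimum over $u$ and integrating gives $D(\kappa,f)\ge\kappa\cdot\tau+\mathbb E\ell=\mathcal O^\star$. Bound 2 gives the reverse inequality. $\square$

### A.3 Proof of Proposition 1

Let $Z$ be a deconfounding score. Under $p_S$, let $(w',g')$ be a copy of $(w,g)$ that is conditionally independent given $Z$. Then

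$$0=\kappa\cdot(\tau-\tau(Z))=\mathbb E_S[\operatorname{Cov}_S(w,g|Z)]=\tfrac12\mathbb E_S[(w-w')(g-g')].$$

The last integrand is nonnegative, so it vanishes. For almost every value of $Z$, any two points in the conditional support of $(w,g)$ therefore share a coordinate. This forces $w$ or $g$ to be conditionally constant. In either case, $\mathbb E_S[w|Z,g]=W$.

If $k=1$, it follows that $\mathbb E_S[w|m]=\mathbb E_S[W|m]$. Jensen's inequality gives $\mathcal O(m)\le\mathcal O(Z)$, which proves the first claim.

In a comonotone support, only countably many values of $g$ carry more than one value of $w$. If $g$ is atomless, $w$ is therefore almost surely a function of $g$, and $W=w$. $\square$

### A.4 Proof of Theorem 2

Keep $\kappa$ and $\ell$ from A.2. Let $\Gamma$ be the support of the source law of $(W,G)$, and fix $(u,y)\in\Gamma$. Let $\rho_n$ be the indicator that $(W,G)$ lies within $1/n$ of $(u,y)$, divided by the source probability of this event. Then $\mathbb E[\rho_n\xi]\to(1,u,y)$ and $\mathbb E[\rho_n\ell]\to F(1,u,y)$.

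For bounded $\rho\ge0$, apply Lemma 2 to $\rho_n+\varepsilon\rho$ and let $n\to\infty$:

$$F(1,u,y)+\varepsilon\,\mathbb E[\rho\ell]\le F\big((1,u,y)+\varepsilon\,\mathbb E[\rho\xi]\big).$$

Differentiating at $\varepsilon=0$ gives $\mathbb E[\rho\ell]\le\mathbb E[\rho L_{u,y}(\xi)]$. Using a countable dense subset of $\Gamma$ and continuity, we obtain, almost surely,

$$L_{W,G}(\xi)\le L_{u,y}(\xi)\qquad\text{for all }(u,y)\in\Gamma. \tag{4}$$

*Claim 1.* Condition (4) on $Z$ and use (2). By continuity, any two points of $\Gamma$ satisfy

$$(u'-u)^2\le(u'-u)(y'-y).$$

Thus $0\le u'-u\le y'-y$ whenever $y\le y'$. So $\Gamma$ consists of the points $(\omega(y),y)$, with $y$ in the support of $G$ and $\omega$ nondecreasing and 1-Lipschitz. Since $\mathbb E_SW=1$,

$$|W-1|\le|G-\mathbb E_SG|+\mathbb E_S|G-\mathbb E_SG|.$$

Conditional Jensen gives the norm bound.

*Claim 2.* Where $s>0$, we have $\xi=s(1,w,g)$. Substitute (2) into (4).

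*Claim 3.* The function $\psi(u',y'):=\inf_{(u,y)\in\Gamma}L_{u,y}(1,u',y')$ is concave. By (4), it is almost surely finite at $(w,g)$ and has the supergradient $(2W-G,-W)$ there. A concave function on $\mathbb R^2$ is differentiable at Lebesgue-almost every point where it is finite. Hence $W=-\partial_2\psi(w,g)$ almost surely.

An even mixture of two optimal scores is optimal, so its weight is also a function of $(w,g)$. The two weights must therefore coincide. By reduction, $W$ is itself an optimal score. $\square$

### A.5 Proof of Proposition 2

Suppose $r(m)=h_+$ with $h=\beta_0+\beta m$. Then $\beta_0+\beta\tau=\mathbb E_S[h_+h]=\mathbb E_S[h_+^2]$, and Bound 1 gives $\mathcal O^\star\ge\mathcal O(m)$.

Conversely, suppose that $Z=m$ is optimal. If $\kappa=0$, Theorem 2 gives $r=1$. Otherwise $G=g$ and $r(m)=\omega(g)$, and the support of $g$ is an interval $I$. Put $H(y):=2\omega(y)-y$, and write

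$$\xi=s\,(1,\omega(g),g)+(t-\omega(g)s)\,(0,1,0).$$

By (2), (4) and the Lipschitz property, almost surely and for all $y\in I$,

$$0\le\big(t-\omega(g)s\big)\big(H(y)-H(g)\big)+s\,(y-g)^2.$$

Let $B$ be the set of interior points of $I$ at which $H'$ exists and is nonzero. On $\{g\in B\}$, letting $y\to g$ from both sides gives $t=\omega(g)s$. Since $m$ is nowhere balancing, $p_T(g\in B)=0$. Therefore $\omega=0$ Lebesgue-almost everywhere on $B$.

It follows that $\omega'=1/2$ almost everywhere on $I\cap\{\omega>0\}$. As $\omega$ is nonnegative, nondecreasing and Lipschitz, $\omega(y)=(\beta_0+y/2)_+$ on $I$ for some $\beta_0$. $\square$

### A.6 Proofs of Propositions 3 and 4

*Proposition 3.* Let $W$ be an optimal weight and $Z_n:=\min(\lfloor2^nW\rfloor,4^n)$. The weight of $Z_n$ is $\mathbb E_S[W|Z_n]$, which tends to $W$ in $L^2(p_S)$. Hence $\mathcal O(Z_n)\le\mathcal O^\star$ and $\tau(Z_n)\to\tau$.

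By Lemma 1, mixtures of finitely many fixed finite-valued representations reach every adjusted mean in a ball around $\tau$, with bounded $\mathcal O$. Mixing $Z_n$ with one of them, with probability tending to zero, removes its bias exactly. This proves the first assertion.

For the second, we use the theorem of [6]. Given finitely many finite atomless signed measures $\nu_i$, and finitely many measurable $\rho_j\ge0$ summing to 1, there is a measurable partition $(A_j)$ with $\nu_i(A_j)=\int\rho_j\,d\nu_i$ for all $i,j$. Apply it to $p_S$, $p_T$ and the coordinates of $m\,p_S$, with $\rho_j(x)=\Pr(Z=j|X=x)$. The partition has the same $\mathcal O$ and $\tau(\cdot)$ as $Z$. $\square$

*Proposition 4.* The distributions on $\mathcal X$ with a prescribed mean of $w$ form a polytope whose vertices have at most two support points. Every representation can therefore be refined into cells of at most two points without changing $W$, and hence without changing $\mathcal O$ or $\tau(\cdot)$.

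Consider a cell with source masses $x,x'$ on the points $i,j$, and put $h=xx'/(x+x')$. It contributes $h(w_i-w_j)^2$ to $\mathbb E_S[w^2]-\mathcal O(Z)$, and $h(w_i-w_j)(m_i-m_j)$ to $\tau-\tau(Z)$. Since $h$ is concave and homogeneous in $(x,x')$, integrating over the cells of each pair gives a feasible point with the stated objective.

Conversely, given a feasible point, scale each $(x_{ij},x_{ji})$ down until the bound on $h_{ij}$ is an equality. Form one cell with these masses for each pair, and reveal $X$ on the remaining mass. $\square$

### A.7 Proof of Theorem 3

Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Here $\tau=\Delta$.

*Claim 1.* If $b=0$, then $w$ is increasing in $m$ and Proposition 1 applies. If $b>0$, then $(\log w,m)$ is a nondegenerate Gaussian vector, so the hypotheses of Proposition 2 hold. The ratio $r(m)=e^{\Delta m-\Delta^2/2}$ is not the positive part of an affine function.

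*Lower bound in Claims 2 and 3.* Apply Bound 1 to the best multiple of $m-c$, where $c=\Delta-2/\Delta$. We have

$$\mathbb E_S[(m-c)_+^2]=\phi(c)\int_0^\infty x^2e^{-cx-x^2/2}dx\sim\frac{2\phi(c)}{c^3},\qquad \phi(c)\sim e^2\phi(\Delta).$$

Therefore

$$\mathcal O^\star\ge\frac{(\Delta-c)^2}{\mathbb E_S[(m-c)_+^2]}\sim\frac{2\Delta}{e^{2}\phi(\Delta)}. \tag{5}$$

*Upper bound in Claim 2.* Let $v$ be the unit bisector of $\alpha$ and $\delta/\|\delta\|$. Put $a=v\cdot\alpha$ and $\gamma=(\|\delta\|-\Delta)/2$. Then $v\cdot\delta=a\|\delta\|$ and $a^2\|\delta\|=\Delta+\gamma$.

For $Z_K:=\min(v\cdot X,K)$, we have $\mathbb E_S[m|Z_K]\ge aZ_K$. For $K\ge\|\delta\|$, it follows that

$$\tau(Z_K)\ge\Delta+\gamma-\mathbb E_T[(v\cdot X-K)_+]\ge\Delta+\gamma-e^{-(K-\|\delta\|)^2/2}.$$

For fixed $b$, we have $\gamma\sim b^2/(4\Delta)$. So for large $\Delta$, $\tau(Z_{K_0})\ge\Delta$ at

$$K_0:=\|\delta\|+\sqrt{2\log(1/\gamma)}=\Delta+O(\sqrt{\log\Delta}).$$

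The map $K\mapsto\tau(Z_K)$ is continuous and tends to 0 as $K\to-\infty$. Hence some $K\le K_0$ makes $Z_K$ deconfounding.

The density ratio of $v\cdot X$ is increasing, so the cell $\{Z_K=K\}$ has the largest weight. Thus

$$\mathcal O(Z_K)=\mathbb E_TW\le1/\bar\Phi(K)\le1/\bar\Phi(K_0)=\exp\big(K_0^2/2+O(\log K_0)\big).$$

*Upper bound in Claim 3.* Put $R:=\Delta(m-\Delta)$ and $\lambda:=\phi(\Delta)/\Delta$. The source density of $R$ is $\lambda e^{-r-r^2/(2\Delta^2)}$. Fix $\varepsilon>0$, and let $\nu(dr)=e^{-r}dr$ and $V(r)=e^{\varepsilon-2}(r+2-\varepsilon)_+$. Then

$$\int V\,d\nu=1,\qquad\int rV\,d\nu=\varepsilon,\qquad\int V^2d\nu=2e^{\varepsilon-2}.$$

Partition a long initial segment of $(\varepsilon-2,\infty)$ into short intervals $I_1,\dots,I_n$. Let $r_j$ be the $\nu$-mean of $I_j$, and let $q$ be the probability vector with $q_j\propto\int_{I_j}V\,d\nu$. By convergence of Riemann sums, we can choose the intervals, independently of $\Delta$, so that

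$$\sum_jq_jr_j>0,\qquad\sum_j\frac{q_j^2}{\nu(I_j)}\le2e^{\varepsilon-2}+\varepsilon.$$

Fix a constant $\theta$ with $1<\theta<\|\delta\|/\Delta$, and let $A:=\{x:\delta\cdot x>\theta\Delta\|\delta\|\}$. Then $p_S(A)\le e^{-\theta^2\Delta^2/2}$ and $p_T(A^c)\le e^{-c'\Delta^2}$ for some $c'>0$. Every fixed $L^q(p_S)$ norm of $R$ is $O(\Delta^2)$, so Hölder's inequality gives $\mathbb E_S[(1+|R|)\mathbf 1_A]=o(\lambda)$.

On $A$, draw $Z=j$ with probability $q_j$. Outside $A$, set $Z=j$ if $R\in I_j$, and $Z=0$ if $R$ lies in none of the intervals. For $j\ge1$,

$$p_S(Z=j)\sim\lambda\,\nu(I_j),\qquad\mathbb E_S[R|Z=j]\to r_j,\qquad p_T(Z=j)\to q_j.$$

The remaining cell has $p_S(Z=0)\to1$, $\mathbb E_S[R|Z=0]=O(\Delta^2)$ and $p_T(Z=0)\le e^{-c'\Delta^2}$. Consequently,

$$\Delta\,(\tau(Z)-\Delta)\to\sum_jq_jr_j>0,\qquad\lambda\,\mathcal O(Z)\to\sum_j\frac{q_j^2}{\nu(I_j)}.$$

The constant representation has adjusted mean 0 and $\mathcal O=1$. For large $\Delta$, mixing it with $Z$ gives a deconfounding score without increasing $\mathcal O$. Letting $\varepsilon\downarrow0$ yields $\limsup\lambda\,\mathcal O^\star\le2e^{-2}$, which matches (5). $\square$
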